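# Bivariate Interpolation Is as Hard as Dense Linear Systems in Fixed Characteristic

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathbb F$ be a finite field. Given $N=d^2$ distinct points of $\mathbb F^2$ and a value at each, *bivariate interpolation* asks for a polynomial of individual degree less than $d$ with these values. Mohapatra recently gave a near-quadratic algorithm for multivariate interpolation, and noted that no near-linear algorithm is known even in two variables.

We show that, for every fixed prime $p$, an arbitrary dense $n\times n$ linear system over $\mathbb F_p$ reduces to one bivariate interpolation instance with $\widetilde O(n^2)$ points over a small extension field. The reduction is deterministic, runs in time $\widetilde O(n^2)$, and preserves the co-rank. Near-linear bivariate interpolation would therefore solve all such systems in time $n^{2+o(1)}$. Our points lie on $d+1$ parallel lines, with at most $d$ on each. For such point sets we also prove the converse, so the two problems are equivalent in fixed characteristic.

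Over every field, we prove unconditionally that arithmetic circuits for the bivariate Vandermonde determinant have size $\Omega(N^{\omega/2})$, where $\omega$ is the matrix multiplication exponent. Over infinite fields, this determinant has polynomial-size formulas if and only if $\mathrm{VBP}=\mathrm{VF}$.

## 1 Introduction

An $n\times n$ linear system is described by about $n^2$ field elements, while the fastest known algorithms need $n^{\omega+o(1)}$ operations to solve it. Structured systems have shorter descriptions. For each kind of structure, one can ask whether its systems can be solved in time near-linear in the description.

For univariate Vandermonde systems the answer is yes [GG03]. In the multivariate problem we are given $N=d^m$ distinct points $\alpha_i\in\mathbb F^m$ and values $\beta_i\in\mathbb F$. We must find a polynomial $f$ of individual degree less than $d$ with $f(\alpha_i)=\beta_i$ for all $i$, or report that none exists. The matrix $V$ of this system is the *multivariate Vandermonde matrix*.

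Mohapatra [Moh26] combined Wiedemann's method [Wie86] with fast multipoint evaluation [KU11, BGGKU24] to solve the problem over finite fields in time $N^{2+o(1)}\operatorname{poly}(m,d,\log|\mathbb F|)$, for growing $d$. The algorithm is deterministic when $V$ is nonsingular. That paper points out two things that are missing: a near-linear algorithm for arbitrary points, even when $m=2$, and a small closed form for $\det V$.

We give lower bounds for both. The first says that two variables already suffice to encode general linear systems, with only a polylogarithmic increase in description length.

**Theorem 1.1 (Informal).** *Fix a prime $p$. Any $n\times n$ system $A\mathbf u=\mathbf b$ over $\mathbb F_p$ reduces deterministically, in time $\widetilde O(n^2)$, to one bivariate interpolation instance with $d=O(n\log^2n)$, over a field of characteristic $p$ and size $O(d)$. The matrices $V$ and $A$ have the same co-rank. The points lie on $d+1$ horizontal lines, with at most $d$ on each. Conversely, every instance of this shape reduces in time $\widetilde O(d^2)$ to one $d\times d$ system.*

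Suppose that nonsingular dense systems over $\mathbb F_p$ require time $n^{\omega-o(1)}$. Then bivariate interpolation requires time $N^{\omega/2-o(1)}$, even for nonsingular $V$, and this exponent is tight for point sets of the above shape. The bound covers non-algebraic algorithms such as that of [Moh26]. The number of lines cannot be lowered: with $d$ points on each of $d$ horizontal lines, two rounds of univariate interpolation take time $\widetilde O(N)$.

Our second result needs no hypothesis. Let $\Delta_d$ be the bivariate Vandermonde determinant, viewed as a polynomial in the $2N$ coordinates of the points.

**Theorem 1.2.** *Over every field, an arithmetic circuit for $\Delta_d$ needs at least $\frac16\lfloor (d-1)/3\rfloor^{\omega}$ nonscalar multiplications and divisions, and $\Delta_d$ has no constant-depth circuits of polynomial size. Over every infinite field, $\Delta_d$ has polynomial-size formulas if and only if $\mathrm{VBP}=\mathrm{VF}$.*

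It is now known that $\omega\le 9/4$ over every field [Ope26a, AvdBZ26], and a matching lower bound has been announced [Ope26b]. Our proofs use neither result. Over any field with $\omega=9/4$, the circuit bound reads $\Omega(N^{9/8})$.

Two gaps remain. For arbitrary planar point sets, displacement-rank methods give exponent $(\omega+1)/2$, which our bounds do not match. In large characteristic, we prove the hardness of interpolation itself only for arithmetic circuits, in the sense of border complexity (Proposition 6.13).

## 2 Proof Overview

**Points on parallel lines.** Place $d-1$ zeros on each of $d$ horizontal lines. On the $v$-th line, $f$ must be a scalar multiple of the polynomial $g_v(x)$ with those roots. Prescribing $f$ at $d$ points $(t,s_0)$ of one more line gives a linear system for the $d$ scalars, with matrix $(g_v(t))_{t,v}$.

It is easy to choose the zero pattern of this matrix. The difficulty is to choose its nonzero entries, because each $g_v$ must split into distinct linear factors over $\mathbb F$. We know no efficient way to find a split polynomial of degree $\widetilde O(n)$ with $n$ prescribed values.

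**Prescribing traces.** We control only the traces of the entries. Given a target vector over $\mathbb F_p$, take a split polynomial $g$ whose values have the same support as the target. For a suitable scalar $\lambda$, the vector $(\operatorname{Tr}(\lambda g(t)))_t$ agrees with the target on a $1/p$ fraction of that support, and it vanishes elsewhere. Subtracting it shrinks the support by a constant factor. So every vector over $\mathbb F_p$ is a sum of $O(\log n)$ such trace vectors.

**Computing traces inside the system.** The trace is not $\mathbb F$-linear. However, it is a sum of Frobenius conjugates, and the conjugate of a split polynomial is again split. We give each conjugate its own line. Auxiliary columns with two nonzero entries then tie together the scalars of these lines and add up their contributions. The Schur complement of the auxiliary part is exactly $A$.

**The determinant.** Here we perturb the points of a grid horizontally. The lowest-degree part of $\Delta_d$ in the perturbations is a generic determinant. Taking third derivatives then produces the matrix multiplication tensor.

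## 3 Related Work

**Algorithms for interpolation.** The bivariate matrix $V$ has displacement rank at most $d$. The structured solver of Bostan, Jeannerod and Schost [BJS08] therefore takes $N^{(\omega+1)/2+o(1)}$ operations; see [KN26] for a deterministic treatment of such systems. Near-linear algorithms exist for grids and suitable subsets of grids [HS13]. They also exist for generic points, if precomputation and looser degree bounds are allowed [NRS20]. We know of no earlier lower bound of the form $N^{1+\Omega(1)}$ for bivariate interpolation, conditional or otherwise.

**Hardness of structured systems.** Kyng and Zhang [KZ17] showed that several generalizations of Laplacian systems are as hard to solve approximately as general real systems. Bafna and Vyas [BV21] derive hardness from the conjecture that dense rank computation needs time $n^\omega$. Our hypothesis is a finite-field analogue for system solving. It is an assumption even if $\omega$ is known, since $\omega$ concerns arithmetic circuits for matrix multiplication. Cheng and Wan [CW07] related the search for split polynomials in a prescribed residue class to discrete logarithms. Our trace decomposition avoids such a search.

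**Vandermonde determinants.** Product formulas exist for special planar configurations [DU13], and Brown [Bro26] expands the general determinant as a sum of products. The closest hardness result is that of Chaugule et al. [CKLMSS23]. They show that univariate Vandermonde determinants with suitably chosen exponents have no small formulas unless $\mathrm{VBP}=\mathrm{VF}$. We borrow their idea of extracting a lowest-degree component, and apply it to the standard bivariate monomials. The step from the generic determinant to matrix multiplication is due to Baur and Strassen [BS83]; see [And22] for the approximate setting.

## 4 Organization

Section 6.1 analyses interpolation on $d+1$ lines. Sections 6.2 and 6.3 develop the tools for the reduction, and Section 6.4 proves Theorem 1.1. Section 6.5 proves Theorem 1.2 and treats arbitrary characteristic.

## 5 Preliminaries and Notation

We write $[n]=\{1,\dots,n\}$. Until Section 6.5, $p$ is a fixed prime and $\mathbb F=\mathbb F_q$ with $q=p^k$. Time is measured on a word RAM, and $\widetilde O$ hides factors polylogarithmic in its argument and in $q$. Univariate multipoint evaluation, univariate interpolation, and expanding a polynomial from its roots take time $\widetilde O(d)$ in degree $d$ [GG03, Chapter 10].

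**Trace.** Let $\phi(a)=a^p$ and $\operatorname{Tr}(a)=\sum_{\sigma=0}^{k-1}\phi^\sigma(a)\in\mathbb F_p$. For $c\ne0$, the map $\lambda\mapsto\operatorname{Tr}(\lambda c)$ is a nonzero $\mathbb F_p$-linear form. Fewer than $2\sqrt q$ elements lie in proper subfields. All other elements have $\phi$-orbits of size $k$.

If a system over $\mathbb F_p$ has a solution over an extension, we get one over $\mathbb F_p$ by applying any $\mathbb F_p$-linear projection onto $\mathbb F_p$ to each coordinate.

**Border rank.** Over an algebraically closed field, the trilinear forms of border rank at most $r$ are the Zariski closure of those of rank at most $r$. The form $\operatorname{tr}(XYZ)$ on $\ell\times\ell$ matrices has border rank at least $\ell^\omega$, and $\omega$ is unchanged by field extension [BCS97, Chapters 15 and 20].

**Formulas and constant depth.** Formulas and constant-depth circuits are division-free. The statement $\mathrm{VBP}=\mathrm{VF}$ is equivalent to the generic determinant having polynomial-size formulas. Over every field, iterated matrix multiplication, and hence the determinant, has no constant-depth circuits of polynomial size [LST21, For24].

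## 6 Main Results

### 6.1 Interpolation on $d+1$ lines

Fix distinct $s_0,s_1,\dots,s_d\in\mathbb F$. For $v\in[d]$, put
$$L_v(y)=\prod_{v'\in[d]\setminus\{v\}}\frac{y-s_{v'}}{s_0-s_{v'}}.$$
Let $\Theta\subset\mathbb F$ be a set of $d$ elements, called *nodes*. Let $Z_1,\dots,Z_d\subset\mathbb F$ have $d-1$ elements each, and put $g_v(x)=\prod_{a\in Z_v}(x-a)$. Consider the $d^2$ points
$$(\Theta\times\{s_0\})\ \cup\ \bigcup_{v\in[d]}(Z_v\times\{s_v\}),\tag{1}$$
and the matrix $G=(g_v(t))_{t\in\Theta,\,v\in[d]}$. The next lemma holds over any field.

**Lemma 6.1.** *Prescribe the value $\beta_t$ at $(t,s_0)$ and the value $0$ at the other points of (1). Then*
$$\mathbf z\longmapsto f=\sum_{v}z_v\,g_v(x)L_v(y)$$
*is a bijection from the solutions of $G\mathbf z=\boldsymbol\beta$ to the interpolants. Moreover,*
$$\det V=\kappa\,\det G\prod_v\operatorname{Vand}(Z_v),\tag{2}$$
*where $\operatorname{Vand}$ is the univariate Vandermonde determinant and $\kappa\neq0$ depends only on $s_0,\dots,s_d$ and the orderings.*

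*Proof.* The $L_v$ are nonzero multiples of the Lagrange polynomials of $s_1,\dots,s_d$. So each $f$ of individual degree less than $d$ is uniquely $\sum_v f_v(x)L_v(y)$ with $\deg f_v<d$. It vanishes on $Z_v\times\{s_v\}$ exactly when $f_v=z_vg_v$ for a scalar $z_v$. Since $L_v(s_0)=1$, the remaining conditions read $G\mathbf z=\boldsymbol\beta$.

For (2), pass from the monomials to the basis $x^aL_v(y)$. This multiplies the determinant by a nonzero constant. Then replace each $x^{d-1}L_v$ by $g_vL_v$, which is a unitriangular change. The evaluation matrix is now block triangular, and its diagonal blocks are $G$ and the Vandermonde matrices of the $Z_v$. ∎

The coefficient of $x^{d-1}$ in $f$ is $\sum_vz_vL_v(y)$. Hence $\mathbf z$ can be recovered from $f$ with $O(d^2)$ field operations.

The converse part of Theorem 1.1 is similar.

**Proposition 6.2.** *Suppose that $d^2$ points lie on the lines $y=s_0,\dots,y=s_d$, with at most $d$ on each. Then interpolation at these points reduces deterministically in time $\widetilde O(d^2)$ to one $d\times d$ system over $\mathbb F$ of the same co-rank.*

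*Proof.* Let line $v$ contain $n_v$ points. Let $g_v$ be the vanishing polynomial of their $x$-coordinates, and let $w_v$ be the univariate interpolant of their values. The conditions on this line say that $f(x,s_v)=w_v+g_vh_v$ with $\deg h_v<d-n_v$.

Put $\nu_v=\prod_{v'\ne v}(s_v-s_{v'})^{-1}$, with indices in $\{0,\dots,d\}$. Polynomials $f_0,\dots,f_d$ of degree less than $d$ are the restrictions of some $f$ of individual degree less than $d$ exactly when $\sum_v\nu_vf_v=0$. In that case $f$ is unique. So the interpolants correspond to the solutions of
$$\sum_v\nu_vg_vh_v=-\sum_v\nu_vw_v .$$
These are $d$ equations in $\sum_v(d-n_v)=d$ unknowns. Writing them down, and recovering $f$, takes $O(d)$ univariate computations in degree at most $d$. ∎

The condition of at most $d$ points per line holds automatically when $V$ is nonsingular.

### 6.2 Split vectors

Let $\mathbf e_t$, for $t\in\Theta$, be the standard basis of $\mathbb F^\Theta$. For a nonempty $S\subseteq\Theta$ and a set $R\subseteq\mathbb F\setminus\Theta$ with $|R|=|S|-1$, define $\mathbf c[S,R]\in\mathbb F^\Theta$ by
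$$\mathbf c[S,R](t)=\frac{\prod_{a\in R}(t-a)}{\prod_{t'\in S\setminus\{t\}}(t-t')}\quad\text{for }t\in S,$$
and by $0$ elsewhere. Its support is exactly $S$. A *split vector* is a nonzero multiple of some $\mathbf c[S,R]$, given together with $S$, $R$ and the multiplier.

If $\phi^\sigma S\subseteq\Theta$ and $\phi^\sigma R$ is disjoint from $\Theta$, then
$$\mathbf c[\phi^\sigma S,\phi^\sigma R](\phi^\sigma t)=\phi^\sigma\big(\mathbf c[S,R](t)\big)\quad\text{for }t\in S.\tag{3}$$

**Lemma 6.3.** *Let $q>d$, and let $M\in\mathbb F^{\Theta\times[d]}$ have split columns. A system $M\mathbf z=\mathbf b'$ reduces deterministically in time $\widetilde O(d^2)$ to interpolation on a point set of the form (1). Solutions correspond bijectively to interpolants, and $V$ and $M$ have the same co-rank.*

*Proof.* After rescaling the unknowns, column $v$ is $\mathbf c[S_v,R_v]$. Take $Z_v=(\Theta\setminus S_v)\cup R_v$, which has $d-1$ elements. With $P(x)=\prod_{t\in\Theta}(x-t)$, we have $g_v(t)=P'(t)\,\mathbf c[S_v,R_v](t)$ for every node $t$, and $P'(t)\ne0$. Apply Lemma 6.1 with $\beta_t=P'(t)b'_t$. The case $\mathbf b'=0$ gives the claim about co-rank. ∎

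For supports of size two, we can control the entries.

**Lemma 6.4.** *Let $q\ge2d+2$, let $t,\mu,t'$ be distinct nodes, and let $\gamma\in\mathbb F^*$. In time $\widetilde O(d)$ one can find split vectors*
$$\mathbf e_t-\gamma_1\mathbf e_\mu\quad\text{and}\quad \mathbf e_\mu-\gamma_2\mathbf e_{t'}\qquad\text{with }\gamma_1\gamma_2=\gamma .$$

*Proof.* For a non-node $a$, the vector $\mathbf c[\{t,\mu\},\{a\}]$ is proportional to $\mathbf e_t-\gamma_1\mathbf e_\mu$, where $\gamma_1=(\mu-a)/(t-a)\ne0$. Put $\gamma_2=\gamma/\gamma_1$. Distinct choices of $a$ give distinct values of $\gamma_2$.

If $\gamma_2\neq1$, the equation $(t'-a')/(\mu-a')=\gamma_2$ has a unique solution $a'$, and distinct values of $\gamma_2$ give distinct solutions. We need $a'$ to exist and be a non-node. This excludes at most $d+1$ choices of $a$, so it suffices to try $d+2$ non-nodes. ∎

We call this pair of vectors a *link from $t$ to $t'$*, with *gain* $\gamma$ and *midpoint* $\mu$. Modulo its two vectors, $\mathbf e_t\equiv\gamma\,\mathbf e_{t'}$.

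### 6.3 Writing a vector as a sum of traces

The following lemma is the main step. Put $r=\lceil p\ln(2n)\rceil$.

**Lemma 6.5.** *Let $t_1,\dots,t_n,h_1,\dots,h_r$ be distinct nodes, and let $a_1,\dots,a_n$ be distinct non-nodes. Given $\boldsymbol\eta\in\mathbb F_p^n$, one can compute deterministically in time $\widetilde O(n)$ sets $T_1,\dots,T_r\subseteq[n]$ and scalars $\lambda_1,\dots,\lambda_r\in\mathbb F^*$ with the following property. If*
$$S_\rho=\{h_\rho\}\cup\{t_j:j\in T_\rho\},\qquad R_\rho=\{a_j:j\in T_\rho\},\qquad \mathbf c_\rho=\mathbf c[S_\rho,R_\rho],$$
*then*
$$\eta_j=\sum_{\rho=1}^r\operatorname{Tr}\big(\lambda_\rho\,\mathbf c_\rho(t_j)\big)\qquad\text{for all }j\in[n].$$

*Proof.* We use the following procedure.

> **Algorithm 1: Trace decomposition**
>
> Set $\boldsymbol\delta\gets\boldsymbol\eta$. For $\rho=1,\dots,r$:
>
> 1. Let $T_\rho$ be the support of $\boldsymbol\delta$, and compute the nonzero entries of $\mathbf c_\rho$.
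> 2. Find $\lambda_\rho\ne0$ such that $\operatorname{Tr}(\lambda_\rho\mathbf c_\rho(t_j))=\delta_j$ for at least $|T_\rho|/p$ indices $j\in T_\rho$.
> 3. Set $\delta_j\gets\delta_j-\operatorname{Tr}(\lambda_\rho\mathbf c_\rho(t_j))$ for every $j\in[n]$.

**Proof of correctness.** If $T_\rho$ is empty, take $\lambda_\rho=1$. Otherwise, Step 2 is the usual greedy method for satisfying a $1/p$ fraction of a set of linear equations.

Write $\lambda_\rho$ in a basis over $\mathbb F_p$. For $j\in T_\rho$ we have $\mathbf c_\rho(t_j)\ne0$, so the $j$-th equation involves at least one of the $k$ coordinates. Assign it to the last coordinate it involves. Now fix the coordinates in order. Each equation assigned to the current coordinate is satisfied by exactly one of its $p$ values, and we take the most popular value. This satisfies at least $|T_\rho|/p>0$ equations. Their right-hand sides are nonzero, so $\lambda_\rho\ne0$.

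For $j\notin T_\rho$ we have $\mathbf c_\rho(t_j)=0$, so Step 3 leaves $\delta_j=0$. Each round therefore multiplies the size of the support of $\boldsymbol\delta$ by at most $1-1/p$. After $r$ rounds its size is at most $n\exp(-r/p)<1$. Thus $\boldsymbol\delta=0$, which is the claimed identity.

**Time complexity.** Step 1 evaluates the vanishing polynomial of $R_\rho$, and the derivative of that of $S_\rho$, at no more than $n+1$ points. Steps 2 and 3 take time $n\operatorname{poly}(k)$. There are $O(\log n)$ rounds. ∎

### 6.4 Encoding a dense system

**Theorem 6.6.** *Fix a prime $p$. Let $n\ge2$ and $d$ be integers, let $r=\lceil p\ln(2n)\rceil$, and let $q=p^k$ be the least power of $p$ with $q\ge4d$. Assume*
$$d\ \ge\ d_0:=n(1+2k+3rk),$$
*which holds for all $d\ge C_p\,n\log^2n$ with a suitable constant $C_p$. Given $A\in\mathbb F_p^{n\times n}$ and $\mathbf b\in\mathbb F_p^n$, one can construct deterministically in time $\widetilde O(d^2)$ an interpolation instance over $\mathbb F_q$, on $d^2$ points of the form (1), such that:*

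1. *$V$ and $A$ have the same co-rank;*
2. *an interpolant exists if and only if $A\mathbf u=\mathbf b$ is solvable;*
3. *any interpolant yields a solution $\mathbf u\in\mathbb F_p^n$ in time $\widetilde O(d^2)$.*

*Proof.* We build a $d\times d$ matrix $M$ with split columns that has $A$ as a Schur complement. Throughout, $i,j\in[n]$, $\rho\in[r]$ and $0\le\sigma<k$.

**Nodes.** At least $q-2\sqrt q\ge q/2\ge(2n+nr)k$ elements have orbits of size $k$. So we can choose elements $t_j$, $a_j$ and $h_{i\rho}$ in $2n+nr$ different orbits of size $k$. The set $\Theta$ consists of:

- the $nk$ *data nodes* $t_{j\sigma}=\phi^\sigma(t_j)$;
- the $nrk$ *handles* $h_{i\rho\sigma}=\phi^\sigma(h_{i\rho})$;
- $nrk$ *input nodes* $w_{i\rho\sigma}$ and $n$ *output nodes* $o_j$;
- $nk+nrk$ midpoints, one for each link below;
- $d-d_0$ padding nodes.

The nodes in the last three items are arbitrary distinct elements outside the chosen orbits. Then $|\Theta|=d$, and no conjugate of any $a_j$ is a node.

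Apply Lemma 6.5 to column $i$ of $A$, using $h_{i1},\dots,h_{ir}$. This gives scalars $\lambda_{i\rho}\neq0$ and vectors $\mathbf c_{i\rho}=\mathbf c[S_{i\rho},R_{i\rho}]$ with
$$A_{ji}=\sum_\rho\operatorname{Tr}\big(\lambda_{i\rho}\,\mathbf c_{i\rho}(t_j)\big).\tag{4}$$

**Columns.** The columns of $M$ are as follows.

- For each $i$, a *main column* $\mathbf m_i$. It is any split vector whose support is $\{w_{i\rho\sigma}\}_{\rho,\sigma}$.
- For each $i,\rho,\sigma$, the *data column* $\mathbf c[\phi^\sigma S_{i\rho},\phi^\sigma R_{i\rho}]$.
- For each $i,\rho,\sigma$, a link from $w_{i\rho\sigma}$ to $h_{i\rho\sigma}$ with the nonzero gain
$$\gamma_{i\rho\sigma}=-\,\frac{\phi^\sigma\big(\lambda_{i\rho}\,\mathbf c_{i\rho}(h_{i\rho})\big)}{\mathbf m_i(w_{i\rho\sigma})}.$$
- For each $j,\sigma$, a link from $t_{j\sigma}$ to $o_j$ with gain $1$.
- For each padding node $t$, the column $\mathbf e_t=\mathbf c[\{t\},\emptyset]$.

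All of them are split. Their number is $n+nrk+2nrk+2nk+(d-d_0)=d$.

**Proof of correctness.** Call the columns other than the main ones *auxiliary*, and give each of them a *head*. The heads of the two columns of a link are its source and its midpoint, respectively. The head of a data column is its handle, and the head of a padding column is its node. Every node other than an output node is then the head of exactly one auxiliary column.

Order the nodes as follows: padding nodes, input nodes, midpoints of links leaving input nodes, handles, data nodes, the remaining midpoints, and output nodes. Each auxiliary column is nonzero at its head and zero at all earlier nodes. Ordering the auxiliary columns by their heads and putting the main columns last gives
$$M=\begin{pmatrix}B&H\\ C&0\end{pmatrix},$$
where $B$ is invertible and lower triangular, and the last $n$ rows belong to the output nodes.

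Column $i$ of the Schur complement $-CB^{-1}H$ is the unique vector supported on the output nodes that is congruent to $\mathbf m_i$ modulo the auxiliary columns. The links give
$$\mathbf e_{w_{i\rho\sigma}}\equiv\gamma_{i\rho\sigma}\,\mathbf e_{h_{i\rho\sigma}},\qquad \mathbf e_{t_{j\sigma}}\equiv\mathbf e_{o_j}.$$
By (3), the data columns give
$$\phi^\sigma\big(\mathbf c_{i\rho}(h_{i\rho})\big)\,\mathbf e_{h_{i\rho\sigma}}\equiv-\sum_j\phi^\sigma\big(\mathbf c_{i\rho}(t_j)\big)\,\mathbf e_{t_{j\sigma}}.$$
Combining these congruences and using (4),
$$\mathbf m_i=\sum_{\rho,\sigma}\mathbf m_i(w_{i\rho\sigma})\,\mathbf e_{w_{i\rho\sigma}}\equiv\sum_j\sum_{\rho,\sigma}\phi^\sigma\big(\lambda_{i\rho}\mathbf c_{i\rho}(t_j)\big)\,\mathbf e_{o_j}=\sum_jA_{ji}\,\mathbf e_{o_j}.$$
Hence $-CB^{-1}H=A$, and so
$$M\binom{\mathbf z}{\mathbf u}=\binom{0}{\mathbf b}\iff A\mathbf u=\mathbf b\ \text{ and }\ \mathbf z=-B^{-1}H\mathbf u .$$
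The three claims follow from Lemma 6.3, after projecting $\mathbf u$ to $\mathbb F_p^n$.

**Time complexity.** Since $q=O(d)$, the field and its orbits can be constructed by exhaustive search in time $\widetilde O(d)$. The $n$ calls to Lemma 6.5 cost $\widetilde O(n^2)$. Each of the $d$ columns costs $\widetilde O(d)$, and Lemma 6.3 costs $\widetilde O(d^2)$. ∎

**Theorem 6.7.** *Fix a prime $p$ and a real number $\theta\ge2$. The following are equivalent.*

1. *Linear systems of size $n\times n$ over $\mathbb F_p$ can be solved in time $n^{\theta+o(1)}$.*
2. *Over finite fields of characteristic $p$, interpolation at $N=d^2$ points on $d+1$ horizontal lines, with at most $d$ on each, can be done in time $N^{\theta/2+o(1)}\operatorname{poly}(\log|\mathbb F|)$.*

*The equivalence holds for deterministic algorithms and for randomized ones. It also holds when both problems are restricted to nonsingular matrices.*

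*Proof.* Theorem 6.6 with $d=O(n\log^2n)$ shows that the second statement implies the first. For the converse, apply Proposition 6.2 and write the resulting $d\times d$ system over $\mathbb F_{p^k}$ as a $dk\times dk$ system over $\mathbb F_p$. Both reductions are deterministic and preserve nonsingularity. ∎

The running time in [Moh26] includes a factor $\operatorname{poly}(d)$. Allowing such a factor does not avoid the lower bound.

**Corollary 6.8.** *Let $\tau\ge1$. Suppose that nonsingular $m$-variate interpolation in characteristic $p$ takes time $N^{\tau}\operatorname{poly}(m,d,\log|\mathbb F|)$, for every $m$ and all sufficiently large $d$. Then nonsingular $n\times n$ systems over $\mathbb F_p$ can be solved in time $O(n^{2\tau+\varepsilon})$ for every $\varepsilon>0$.*

*Proof.* Fix $m=2\ell$, and apply Theorem 6.6 with a degree bound of the form $d^\ell=\widetilde O(n)$. Replace each point $(a,s)$ by
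$$(a,a^d,\dots,a^{d^{\ell-1}},\,s,s^d,\dots,s^{d^{\ell-1}}).$$
This inverse Kronecker substitution gives an $m$-variate instance with degree bound $d$ and the same matrix $V$. Here $N=\widetilde O(n^2)$ and $\operatorname{poly}(d)=n^{O(1/\ell)}$. Take $\ell$ large. ∎

**Remark 6.9 (Total degree).** Dense systems over $\mathbb F_p$ also reduce to bivariate interpolation with a total degree bound, if the interpolation matrix need not be square. Translate $y$ so that the points of Theorem 6.6 lie in $X\times Y$, where $X=\mathbb F_q$ and $Y$ is another coset of $\mathbb F_q$ in $\mathbb F_{q^2}$. Let $P_X,P_Y$ be their vanishing polynomials.

Polynomials $E$ of total degree less than $q+d$ correspond, through $F(x,y)=E(x+y,xy)$, to symmetric polynomials of individual degree less than $q+d$. Require $F=0$ on $X^2\cup Y^2$. At each original point $(a,s)$ with value $\beta$, require $F(a,s)=P_Y(a)P_X(s)\beta$. These are $O(d^2)$ point conditions on $E$.

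If $f$ solves the original instance, then
$$F=P_Y(x)P_X(y)f(x,y)+P_X(x)P_Y(y)f(y,x)$$
solves the new one. Conversely, for any solution $F$, the function $F/(P_Y(x)P_X(y))$ has degree less than $d$ on every row and column of $X\times Y$. It therefore agrees on this grid with an original interpolant. We recover that interpolant in time $d^{2+o(1)}$ by multipoint evaluation [KU11] and grid interpolation.

### 6.5 The determinant and arbitrary characteristic

In this section $\mathbb F$ is any infinite field, and $n=d-1$.

**Lemma 6.10.** *Let $X$ be an $n\times n$ matrix of indeterminates. There is an affine substitution for the variables of $\Delta_d$ that turns it into*
$$D(X)=c\det X+(\text{terms of degree greater than }n),\qquad c\in\mathbb F^*.$$

*Proof.* In (1), take $\Theta=\{t_1,\dots,t_d\}$, $Z_d=\{t_1,\dots,t_n\}$, and $Z_i=\{t_j-X_{ji}:j\in[n]\}$ for $i\in[n]$. The last column of $G$ has the single nonzero entry $g_d(t_d)$. For $i,j\in[n]$,
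$$g_i(t_j)=g_d'(t_j)\,X_{ji}+(\text{terms of higher degree}),\tag{5}$$
and $g_d'(t_j)\ne0$. Each $\operatorname{Vand}(Z_v)$ has a nonzero constant term. Now apply (2). ∎

The next lemma is a form of the argument of Baur and Strassen. For a polynomial $F$ and a point $z$, let $T_F(z)$ be the trilinear form $(u,v,w)\mapsto\partial_u\partial_v\partial_wF(z)$.

**Lemma 6.11.** *Let $\mathbb F$ be algebraically closed. If a circuit with $s$ nonscalar multiplications and divisions computes a polynomial $F$, then $T_F(z)$ has border rank at most $6s$ for every $z$.*

*Proof.* First take $z$ in the dense open set where the circuit does not divide by zero. Each nonscalar gate gives a relation $h=fg$ between three gates. The new gate is $h$ for a multiplication, and it is $f$ for a division, in which case $g(z)\ne0$. Writing subscripts for directional derivatives at $z$,
$$h_{uv}=f_{uv}\,g+f\,g_{uv}+f_ug_v+g_uf_v.$$
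By induction, the second derivative of every gate lies in the span $\mathcal B$ of the $2s$ rank-one bilinear forms $f_ug_v$ and $g_uf_v$.

Likewise, $h_{uvw}-f_{uvw}\,g-f\,g_{uvw}$ is a sum of products of a second derivative and a first derivative. By induction, $T_F(z)$ is a sum of terms, each a form in $\mathcal B$ applied to two of $u,v,w$ times a linear form in the third. Grouping the terms by the choice of pair and the generator of $\mathcal B$ gives rank at most $6s$.

The coefficients of $T_F(z)$ are polynomials in $z$. So the border rank bound extends to every $z$. ∎

*Proof of Theorem 1.2.* For the two circuit lower bounds we may extend the field to its algebraic closure.

**Circuit size.** Suppose that $\Delta_d$ is computed with $s$ nonscalar operations. For $\epsilon\ne0$, so is $D_\epsilon(X)=c^{-1}\epsilon^{-n}D(\epsilon X)$. By Lemma 6.11, $T_{D_\epsilon}(I)$ has border rank at most $6s$. By Lemma 6.10, $D_\epsilon$ is a polynomial in $\epsilon$ with $D_0=\det$. Hence $T_{\det}(I)$ also has border rank at most $6s$.

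Let $\ell=\lfloor n/3\rfloor$, and choose three disjoint blocks of $\ell$ indices. Restrict the three directions to matrices $U_1,U_2,U_3$ supported on the blocks $(1,2)$, $(2,3)$ and $(3,1)$. Only $3$-cycles contribute to the trilinear part of $\det(I+U_1+U_2+U_3)$, so that part is $\operatorname{tr}(U_1U_2U_3)$. Therefore $6s\ge\ell^\omega$.

**Formulas and constant depth.** The polynomial $D(\epsilon X)$ has degree less than $d^3$ in $\epsilon$, and its coefficient of $\epsilon^n$ is $c\det X$. By interpolation in $\epsilon$, $\det X$ is a linear combination of $d^3$ affine substitutions of $\Delta_d$. Polynomial-size formulas, or constant-depth circuits, for $\Delta_d$ would thus give the same for the determinant. Conversely, small formulas for the determinant give small formulas for $\Delta_d$, because the entries of $V$ are monomials. The facts recalled in Section 5 finish the proof. ∎

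The algorithm of [Moh26] first computes the minimal polynomial $\mu^V_{\boldsymbol\beta}$ of the Krylov sequence $(V^i\boldsymbol\beta)_{i\ge0}$. In the arithmetic circuit model, this step is unconditionally hard.

**Corollary 6.12.** *For $m=2$ and indeterminate points and values, every arithmetic circuit for the coefficients of $\mu^V_{\boldsymbol\beta}$ has size $\Omega(N^{\omega/2})$.*

*Proof.* It suffices to show that $V$ has distinct eigenvalues. Then the indeterminate vector $\boldsymbol\beta$ is cyclic, so $\mu^V_{\boldsymbol\beta}$ is the characteristic polynomial, whose constant term is $\pm\Delta_d$.

Label the column of $x^ay^b$ by $a+db$, and label the rows in the same order. Specialize point $i$ to $(\zeta^i,\zeta^{di})$, for an indeterminate $\zeta$. Then $V=(\zeta^{ij})_{0\le i,j<N}$. By the rearrangement inequality, the principal minor on an index set $J$ has degree $\sum_{i\in J}i^2$ in $\zeta$. So the degree of the sum of all principal minors of order $\ell$ is the sum of the $\ell$ largest squares. The Newton polygon of the characteristic polynomial therefore has $N$ distinct slopes, and its roots are distinct. ∎

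Finally, the same points give an approximate form of the reduction in every characteristic.

**Proposition 6.13.** *Let $\mathbb F$ be an infinite field. Suppose that a circuit of size $s$, with divisions, computes $V^{-1}\boldsymbol\beta$ from $d^2$ indeterminate planar points and values. Then a circuit over $\mathbb F(\epsilon)$ of size $s+O(d^2)$ computes $A^{-1}\mathbf b+O(\epsilon)$ for an indeterminate system of order $n=d-1$.*

*Proof.* Use the points of Lemma 6.10 with $X=\epsilon A$. Prescribe $\epsilon\,g_d'(t_j)b_j$ at $(t_j,s_0)$ for $j\in[n]$, and $0$ elsewhere. By (5), the first $n$ equations of Lemma 6.1 become
$$(A+O(\epsilon))\,(z_1,\dots,z_n)^\top=\mathbf b .$$
The $z_i$ are read off from the interpolant with $O(d^2)$ operations.

The circuit might divide by zero on these inputs. To prevent this, add $\epsilon^{2n+1}\xi$ to its input vector. Every divisor is a nonzero rational function of $\xi$, so some constant vector $\xi$ over the infinite field $\mathbb F$ keeps all divisors defined and nonzero. Since $\det V$ has order exactly $n$ in $\epsilon$, this perturbation changes $V^{-1}\boldsymbol\beta$ only by $O(\epsilon)$. ∎
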